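\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nuu}{\nu_{\mathrm{uniq}}}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\title{Optimal sampling laws for the existence of MLE\\ in Walsh exponential families of low and high degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

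\begin{document}
\maketitle

\begin{abstract}
Consider the exponential family spanned by the Walsh functions of degree at most $q$ on $\{-1,1\}^k$, and let $u$ be the smallest size of a sample for which the maximum likelihood estimator exists. For $2\le q\le(\log k)^{1/5}$ we construct a strictly positive law from which $(1+o(1))u$ independent observations suffice with high probability, as $k\to\infty$. In contrast, if $q<k$ and $q/k\to\rho>2/3$, then every law needs at least a constant multiple of $u\log u$ observations. For $\rho=1$ the optimal number is $(1+o(1))u\log u$.
\end{abstract}

{\small
\textbf{Key words:} maximum likelihood, set of uniqueness, Walsh functions, sharp threshold.

\textbf{Mathematics Subject Classification (2020):} 62H12, 62H17, 60C05.}

\section{Introduction and preliminaries}\label{sec:intro}

In an exponential family on a finite set, the maximum likelihood estimator (MLE) exists only if the sample is rich enough. Geometric criteria go back to Haberman \cite{Hab} and Barndorff-Nielsen \cite{BN}; see Fienberg and Rinaldo \cite{FR} for log-linear models. For random data one asks how many observations are needed. Cover \cite{Cov} and Cand\`es and Sur \cite{CS} answer this question in the setting of linear separation and logistic regression.

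Our starting point is the paper of Bogdan, Bosy and Skalski \cite{BBS}. They prove that MLE exists exactly when the sample is a \emph{set of uniqueness} for the cone of non-negative exponents, and they derive thresholds for $i.i.d.$ samples, mostly uniform ones. For the space $\B^k_q$ of polynomials of degree at most $q$ on $\{-1,1\}^k$ they obtain the sharp thresholds $\log_2k$ for $q=1$ and $k2^k\log2$ for $q=k$, and the threshold $k2^k$ when $k-q$ is fixed. The remaining degrees are left open there.

Skalski and Stroi\'nski \cite{SS} study the smallest size $u=u(k,q)$ of a set of uniqueness. For fixed $q$ they show that $u=O(k^{\lfloor q/2\rfloor})$, and they suggest looking for smaller sets of uniqueness, both fixed and randomly sampled. Sampling uniformly from their set gives MLE after $O(k^{\lfloor q/2\rfloor}\log k)$ observations, by the Coupon Collector Problem \cite{ER}. For fixed $q\ge3$ we know of no better published bound for $i.i.d.$ samples from any law.

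In this paper we ask how far the thresholds can be lowered by the choice of the sampling law. No law can do with fewer than $u$ observations, and collecting a smallest set of uniqueness takes about $u\log u$. We show that each of these bounds is asymptotically exact in its own range of degrees. For $2\le q\le(\log k)^{1/5}$ there is a law with the sharp threshold $u$, so independent observations can be as economical as the best sample chosen by hand. For $k-q=o(k)$ no law improves on $u\log u$ to first order, and this order of magnitude is necessary whenever $q/k\to\rho>2/3$. The first result is analogous to the fountain codes of Luby \cite{Lub} and Shokrollahi \cite{Sho}, which remove the coupon collector's logarithm from erasure coding. Linear decoding is not available here, because $u$ is much smaller than $\dim\B^k_q$.

The results are stated in Section~\ref{sec:main}, where we also prove the lower bound. Section~\ref{sec:arrays} contains the uniqueness theorem on which the construction rests, and the law is built in Section~\ref{sec:law}. Three auxiliary lemmas are proved in Appendix~\ref{sec:app}.

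\subsection{Sets of uniqueness and sampling laws}

Let $\X$ be a finite set and let $\B\subset\R^\X$ be a linear space containing the constants. Given a positive weight $\mu$ on $\X$, the family $e(\B)$ consists of the densities with respect to $\mu$ which are proportional to $e^\phi$, $\phi\in\B$. Put $\B_+=\{f\in\B:f\ge0\}$. A set $U\subset\X$ is \emph{of uniqueness} for $\B_+$ if no nonzero $f\in\B_+$ vanishes on $U$. By \cite[Theorem~2.2]{BBS}, MLE for $e(\B)$ and $x_1,\dots,x_n$ exists if and only if $\{x_1,\dots,x_n\}$ is such a set, whatever the weight.

If $X_1,X_2,\dots$ are independent with law $\pi$ on $\X$, then, as in \cite{BBS}, we let
\[
\nuu=\inf\{n\ge1:\{X_1,\dots,X_n\}\text{ is of uniqueness for }\B_+\}.
\]
Thus $\PP_\pi(\nuu\le n)$ is the probability that MLE exists for $n$ observations. A sequence $n_k$ is a \emph{sharp threshold} for a sequence of families and laws if $\nuu/n_k\to1$ in probability.

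\subsection{Walsh functions}

We write $[k]=\{1,\dots,k\}$ and $Q_k=\{-1,1\}^k$. The space $\B^k_q$ is spanned by the Walsh functions $w_S(x)=\prod_{i\in S}x_i$ with $|S|\le q$. Let $u(k,q)$ be the smallest size of a set of uniqueness for $(\B^k_q)_+$, and let $W_i$ be the set of points of $Q_k$ with exactly $i$ negative coordinates. Throughout the paper
\[
r=\lfloor q/2\rfloor .
\]

\begin{lemma}\label{lem:u}
For $1\le q<k$,
\[
u(k,q)=\sum_{i=0}^r\binom ki\quad\text{if }q=2r,\qquad
u(k,q)=2\sum_{i=0}^r\binom{k-1}i\quad\text{if }q=2r+1 .
\]
With $r'=q-r-1$, the minimum is attained by
\begin{equation}\label{eq:U0}
(W_r\cup W_{r-2}\cup\dots)\cup(W_{k-r'}\cup W_{k-r'+2}\cup\dots).
\end{equation}
\end{lemma}

In particular $u(k,2)=k+1$, as conjectured in \cite{SS}. We do not count the lemma among our results: it is essentially dual to the theorem of Aspnes, Beigel, Furst and Rudich \cite{ABFR} on approximating parity by the sign of a polynomial. A proof along their lines is given in Appendix~\ref{app:u}.

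\section{Main results}\label{sec:main}

Our main theorem concerns low degrees.

\begin{theorem}\label{thm:low}
For all large $k$ and all $2\le q\le(\log k)^{1/5}$ there is an explicit, strictly positive law $\pi=\pi_{k,q}$ on $Q_k$ with the following property. For $\B=\B^k_q$ and every $\eps>0$,
\[
\PP_\pi\big(\nuu\le(1+\eps)\,u(k,q)\big)\to1
\quad\text{and}\quad
\frac{\EE_\pi\nuu}{u(k,q)}\to1
\]
as $k\to\infty$, uniformly in $q$.
\end{theorem}

Since $\nuu\ge u(k,q)$ for every law, the theorem is optimal to first order.

\begin{example}
For fixed $q\ge2$ the smallest sharp threshold over all sampling laws is $k^r/r!$ if $q=2r$ and $2k^r/r!$ if $q=2r+1$. For instance, the cubic family has about $k^3/6$ parameters, and $(2+o(1))k$ independent observations from $\pi_{k,3}$ suffice.
\end{example}

The law $\pi_{k,q}$ is a member of $e(\B^k_q)$ if the weight is taken to be $\mu=\pi_{k,q}$. We do not claim this for the uniform weight.

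Here is the idea of the proof. A positive semidefinite form on $\R^b$ which vanishes on a basis is zero, and slightly more than $b$ random vectors contain a basis. So over the reals no particular point has to be collected. We imitate this on the cube. An auxiliary set, small enough to be collected in full, forces a non-negative polynomial to vanish on many large slices. In the directions transversal to these slices the polynomial is then close to a real quadratic form, and one observation per direction is asymptotically enough.

\subsection{A lower bound for all laws}

The next bound holds for every discrete exponential family. It is useful when the codimension of $\B$ is small.

\begin{theorem}\label{thm:lower}
Let $K=|\X|$ and $D=K-\dim\B$, and let $u$ be the smallest size of a set of uniqueness for $\B_+$. For every law $\pi$ on $\X$ and every integer $n\ge1$,
\[
\PP_\pi(\nuu\le n)\le2(K+1)^D\exp\big(-ue^{-n/u}\big).
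\]
\end{theorem}

\begin{proof}
Let $\B^\perp$ be the orthogonal complement of $\B$ for the counting measure. We first note that
\begin{equation}\label{eq:dual}
U\text{ is of uniqueness for }\B_+\iff\text{some }\sigma\in\B^\perp\text{ is positive on }\X\setminus U.
\end{equation}
Indeed, given such $\sigma$, if $f\in\B_+$ vanishes on $U$, then $\sum_x\sigma(x)f(x)=0$ gives $f=0$. Conversely, if $U\ne\X$ is of uniqueness, then $\B$ is disjoint from the compact convex set of probability vectors carried by $\X\setminus U$, and a separating hyperplane yields $\sigma$. For $U=\X$ we take $\sigma=0$.

By \eqref{eq:dual}, every inclusion-minimal set of uniqueness has the form $\{\sigma\le0\}$ with $\sigma\in\B^\perp$. The positivity sets of the functions in a $D$-dimensional space form a class of Vapnik--Chervonenkis dimension at most $D$ \cite{Dud}, so their number is at most $\sum_{i\le D}\binom Ki\le(K+1)^D$ by Sauer's lemma \cite{Sau}.

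Let $n'$ be a Poisson variable with mean $n$, independent of the sample. The events $x\in\{X_1,\dots,X_{n'}\}$, $x\in\X$, are independent. By Jensen's inequality, a given set $E$ of $u$ points is contained in $\{X_1,\dots,X_{n'}\}$ with probability
\[
\prod_{x\in E}\big(1-e^{-n\pi(x)}\big)\le\exp\Big(-\sum_{x\in E}e^{-n\pi(x)}\Big)\le\exp\big(-ue^{-n/u}\big).
\]
Each minimal set of uniqueness has at least $u$ points, so $\PP(\nuu\le n')\le(K+1)^D\exp(-ue^{-n/u})$. It remains to use $\PP(n'\ge n)\ge1/2$.
\end{proof}

Let $H(x)=-x\log x-(1-x)\log(1-x)$, with $H(0)=0$.

\begin{corollary}\label{cor:high}
Let $\B=\B^k_q$, where $q<k$ and $q/k\to\rho\in(2/3,1]$. Put $u=u(k,q)$ and
\[
\beta=1-\frac{H(1-\rho)}{H(\rho/2)}\in(0,1].
\]
Then for every $\eps>0$,
\[
\sup_\pi\PP_\pi\big(\nuu\le(\beta-\eps)u\log u\big)\to0 ,
\]
while the uniform law on the set \eqref{eq:U0} has the sharp threshold $u\log u$. For $\rho=1$ this is therefore the smallest possible sharp threshold.
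\end{corollary}

\begin{proof}
We have $\beta>0$ because $1-\rho<\rho/2\le1/2$. By Lemma~\ref{lem:u}, $\log u=kH(\rho/2)+o(k)$. Also $D=\sum_{i<k-q}\binom ki$ satisfies $\log D=kH(1-\rho)+o(k)$. Hence $D\log(K+1)=u^{1-\beta+o(1)}$, whereas $ue^{-n/u}\ge u^{1-\beta+\eps}$ for $n\le(\beta-\eps)u\log u$. Theorem~\ref{thm:lower} gives the first claim. For the uniform law on a smallest set of uniqueness, $\nuu$ is the time needed to collect $u$ coupons, and its ratio to $u\log u$ tends to $1$ in probability \cite{ER}.
\end{proof}

\begin{example}
If $k-q\ge1$ is fixed, then $u\sim2^{k-1}$ and the smallest sharp threshold is $\frac12k2^k\log2$. By \cite[Section~5]{BBS}, $(1+o(1))k2^k\log2$ uniform observations suffice. A change of the law can halve this bound, and to first order it can do no more.
\end{example}

\begin{remark}
We leave open where, between $(\log k)^{1/5}$ and $2k/3$, the ratio $\inf_\pi\EE_\pi\nuu/u(k,q)$ becomes unbounded. We also do not determine the threshold of the uniform law on $Q_k$ in low degrees.
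\end{remark}

\section{Polynomials vanishing on balanced arrays}\label{sec:arrays}

From now on $2\le q\le(\log k)^{1/5}$, the number $\eps\in(0,1)$ is fixed, and $k$ is large in terms of $\eps$ only. We set
\begin{equation}\label{eq:par}
b=\big\lceil e^{\sqrt{\log k}}\big\rceil,\qquad
L=\text{the least power of $2$ with }L\ge b^{4r+6},\qquad
N=2^j=L^{13}.
\end{equation}
An \emph{array} is a real function $\eta$ on $[b]\times\{0,1\}^j$, viewed as $b$ rows of length $N$. Let $z(\eta)\in\R^b$ be the vector of its row means. We call $\eta$ \emph{balanced} if $z(\eta)=0$. For $z\in\R^b$ we write $z\otimes\one$ for the array whose $i$-th row is constant and equal to $z_i$. Let $\Y$ be the set of arrays with entries $\pm1$.

For $h\in[j]$ let $Z_h\subset\Y$ consist of the arrays $\eta$ such that $\eta(i,a)=-\eta(i,a')$ whenever $a$ and $a'$ differ exactly in the coordinate $h$. These arrays are balanced. For quadratic functions they control all the balanced arrays in $\Y$.

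\begin{lemma}\label{lem:match}
Let $G\ge0$ be an even polynomial of degree at most $2$ on $\Y$. If $G=0$ on $Z_1\cup\dots\cup Z_j$, then $G(\eta)=0$ for every balanced $\eta\in\Y$.
\end{lemma}

We also need two properties of random signs. Let $n_0=\lceil(1+\eps/3)b\rceil\le2b$. We identify a symmetric matrix $A$ with its bilinear form $A(v,w)$ and write $A(w)=A(w,w)$. The symbol $\preceq$ denotes the semidefinite order.

\begin{lemma}\label{lem:signs}
There are $c,c_0,C_0>0$, depending only on $\eps$, such that independent uniform vectors $w_1,\dots,w_{n_0}\in\{-1,1\}^b$ satisfy the following with probability at least $1-e^{-c\sqrt b}$:
\begin{gather}
c_0b\,\mathrm{Id}\preceq\sum_\ell w_\ell w_\ell^T\preceq C_0b\,\mathrm{Id},\label{eq:G1}\\
\text{each $w_\ell$ is a linear combination of the others with coefficients in }[-b^{-1/4},b^{-1/4}].\label{eq:G2}
\end{gather}
\end{lemma}

The two lemmas are proved in Appendices~\ref{app:match} and~\ref{app:signs}.

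Split $\{0,1\}^j$ into $L$ \emph{slots} of size $L^{12}$. Fix $\eta^\circ\in\Y$ with sum zero on every slot of every row. We modify it in two ways.
\begin{itemize}
\item For $i\in[b]$, the array $\eta^i$ is obtained by filling the $i$-th row with ones. Then $z(\eta^i)=e_i$, the $i$-th unit vector.
\item For $\lambda\in[L]$ and $w\in\{-1,1\}^b$, the array $\eta^{\lambda,w}$ is obtained by filling the slot $\lambda$ of the $i$-th row with $w_i$, for every $i$. Then $z(\eta^{\lambda,w})=w/L$.
\end{itemize}
A sequence $(\lambda_\ell,w_\ell)_{\ell\le n_0}$ is \emph{good} if the slots $\lambda_\ell$ are distinct and \eqref{eq:G1} and \eqref{eq:G2} hold. Let $\Sigma=\{1\}$ for even $q$ and $\Sigma=\{-1,1\}$ for odd $q$. Lists indexed by $2,\dots,r$ are empty when $r=1$.

\begin{proposition}\label{prop:local}
Let $F(s,\eta_1,\dots,\eta_r)\ge0$ be a polynomial of degree at most $q$ on $\{-1,1\}\times\Y^r$ which vanishes whenever some $\eta_p$ is balanced. Assume that for all $s\in\Sigma$ and $i_2,\dots,i_r\in[b]$ there is a good sequence such that
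\begin{equation}\label{eq:zeros}
F\big(s,s\eta^{\lambda_\ell,w_\ell},s\eta^{i_2},\dots,s\eta^{i_r}\big)=0,\qquad \ell=1,\dots,n_0 .
\end{equation}
Then $F\equiv0$.
\end{proposition}

\begin{proof}
In this proof $C$ and the constants in $O(\cdot)$ depend only on $q$, and their logarithms are at most an absolute constant times $q^2$. They are thus $b^{o(1)}$.

We use the classical fact that a polynomial of degree at most $q$ which is bounded by $1$ on $[-1,1]$ has coefficients at most exponentially large in $q$. Scaling one group of variables at a time, we obtain the following.
\begin{itemize}
\item[$(*)$] If a polynomial of degree at most $q$ is bounded by $\delta$ on a product of at most $r+1$ symmetric convex sets, then each of its components homogeneous in every factor separately is $O(\delta)$ on this product, and also on its dilation by $4$.
\end{itemize}
There are at most $(q+1)^{r+1}\le C$ such components.

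Suppose that $F\not\equiv0$, and normalize so that $\max F=1$. We extend $F$ multilinearly to real arguments. Then $0\le F\le1$ on the box $\mathbf B=[-1,1]^{1+rbN}$.

\smallskip
\emph{Step 1. $F$ is small on real balanced arrays.} By $(*)$, $F=O(1)$ on $2\mathbf B$. For $x,v\in\mathbf B$ the polynomial $\theta\mapsto F(x+\theta v)$ therefore has derivative $O(1)$ at $0$. Choosing the signs of $v$ we get
\[
\|\nabla F(x)\|_1\le C,\qquad x\in\mathbf B
\]
(a crude form of a known inequality, see \cite{FHKL}). Consider a vertex of $\mathbf B$ and a row of $\eta_p$ with nonzero mean. At least $N/2$ of its entries have the sign of the mean, so one of them can be flipped while changing $F$ by $O(1/N)$. The absolute value of the mean drops by $2/N$. We continue until $\eta_p$ is balanced, when $F=0$. Thus $F\le C\|z(\eta_p)\|_1$ at all the vertices.

For $x\in\mathbf B$ we have $F(x)=\EE F(Y)$, where $Y$ has independent $\pm1$ coordinates and mean $x$. The row means of $Y$ have variance at most $1/N$. Hence
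\begin{equation}\label{eq:small}
F\le Cb/\sqrt N\le CL^{-6}\quad\text{at the points of $\mathbf B$ where some $\eta_p$ is balanced.}
\end{equation}

\smallskip
\emph{Step 2. The principal part of $F$.} Write $\eta_p=\xi_p+z_p\otimes\one$ with $\xi_p$ balanced, and put $\xi=(s,\xi_1,\dots,\xi_r)$ and $\mathbf z=(z_1,\dots,z_r)$. We regard $F$ as a polynomial in the $r+1$ groups of variables $\xi,z_1,\dots,z_r$. Let $\mathbf D$ be the set where each group has supremum norm at most $1/2$. Then $\mathbf D\subset\mathbf B\subset4\mathbf D$.

At a point of $\mathbf D$, replace $z_p$ by $\theta z_p$ with $|\theta|\le1$. The value of $F$ becomes $a_0+a_1\theta+O(\theta^2)\ge0$, and $0\le a_0\le CL^{-6}$ by \eqref{eq:small}. Taking $\theta=\pm L^{-3}$ we get $a_1=O(L^{-3})$. Now apply $(*)$ to $a_0$ and $a_1$, as polynomials on $\mathbf D$. We see that every component of $F$ of degree $0$ or $1$ in some $z_p$ is $O(L^{-3})$ on $\mathbf B$.

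The other components have degree at least $2$ in each $z_p$. Since $q\le2r+1$,
\begin{equation}\label{eq:principal}
F=P(\mathbf z)+P_1(\xi,\mathbf z)+P_2(\mathbf z)+O(L^{-3})\quad\text{on }\mathbf B .
\end{equation}
Here $P$ and $P_1$ are quadratic forms in each $z_p$, and $P_1$ is linear in $\xi$. The term $P_2$ collects the components of degree $3$ in one $z_p$ and of degree $2$ in the others. All these components are $O(1)$ on $4\mathbf D$. If $q$ is even, then $P_1=P_2=0$.

The polynomials $P_1$ and $P_2$ are odd, so $F(x)+F(-x)=2P(\mathbf z)+O(L^{-3})$ on $\mathbf B$. Thus on $[-1,1]^{rb}$ we have $P\ge-CL^{-3}$ and $\max P\ge1/3$. By homogeneity,
\[
P^+(\mathbf z):=P(\mathbf z)+CL^{-3}\prod_p\|z_p\|_2^2\ge0\quad\text{for all }\mathbf z .
\]
A positive semidefinite form satisfies $A(z)\le\|z\|_2^2\tr A$. Using this in each variable we get
\[
1/3\le b^r\sum_{i_1,\dots,i_r}P^+(e_{i_1},\dots,e_{i_r}).
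\]
Consequently we may fix $i_2,\dots,i_r$ such that the form $A_0=P(\,\cdot\,,e_{i_2},\dots,e_{i_r})$ satisfies
\begin{equation}\label{eq:trace}
\tr A_0\ge\tfrac13b^{1-2r}-CbL^{-3}\ge b^{-2r}.
\end{equation}

\smallskip
\emph{Step 3. A family of semidefinite forms.} Let $s=\pm1$, and let $\eta=\zeta+z\otimes\one$ have entries in $[-1,1]$, with $\zeta$ balanced. By \eqref{eq:principal},
\begin{equation}\label{eq:row}
F(s,\eta,s\eta^{i_2},\dots,s\eta^{i_r})=B_{s,\eta}(z)+O\big(\|z\|_\infty^3+L^{-3}\big),
\qquad B_{s,\eta}=A_0+sA_1+A_2[\zeta].
\end{equation}
Here $A_1$ and $A_2[\zeta]$ are quadratic forms on $\R^b$, the latter linear in $\zeta$, and both vanish for even $q$. For $\|w\|_\infty\le1$ the numbers $A_0(w)$, $A_1(w)$ and $A_2[\zeta](w)$ are $O(1)$.

Let $\eta\in\Y$ satisfy $\|z(\eta)\|_\infty\le2b/L$, and let $\|w\|_\infty\le1$. The array $(1-3b/L)\zeta+L^{-1}w\otimes\one$ has entries in $[-1,1]$. Substituting it in \eqref{eq:row} and using $F\ge0$, we get $B_{s,\eta}(w)\ge-Cb/L$. So there is $\kappa\in(0,Cb/L]$ such that
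\[
M_{s,\eta}:=B_{s,\eta}+\kappa\,\mathrm{Id}\succeq0
\]
for all such $\eta$ and both signs $s$. Put $\bar A=A_0+\kappa\,\mathrm{Id}$. Since $M_{s,\eta}+M_{-s,-\eta}=2\bar A$, for the same $s$ and $\eta$ we have
\begin{equation}\label{eq:sandwich}
0\preceq M_{s,\eta}\preceq2\bar A .
\end{equation}
By this identity we can also fix $s\in\Sigma$ such that $A:=M_{s,s\eta^\circ}$ has $\tr A\ge\tr\bar A$. For even $q$ we simply have $A=\bar A$.

\smallskip
\emph{Step 4. The use of the zeros.} Take the good sequence given for $s,i_2,\dots,i_r$. For $T\subset[n_0]$ let $\eta^T$ be obtained from $\eta^\circ$ by making all the modifications $(\lambda_\ell,w_\ell)$, $\ell\in T$. They are made in distinct slots, so $\eta^T\in\Y$ and $\|z(\eta^T)\|_\infty\le2b/L$. The forms $M_T:=M_{s,s\eta^T}$ satisfy \eqref{eq:sandwich}. As $M_{s,\eta}$ is affine in $\eta$,
\begin{equation}\label{eq:additive}
M_T=A+\sum_{\ell\in T}(M_\ell-A),\qquad\text{where }M_\ell=M_{\{\ell\}}.
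\end{equation}
By \eqref{eq:zeros} and \eqref{eq:row}, $M_\ell(w_\ell)\le C/L+\kappa b\le Cb^2/L$. Also $M_\ell(w_{\ell'})\le C$ for all $\ell'$. The Cauchy--Schwarz inequality gives
\[
|M_\ell(w_\ell,w_{\ell'})|\le\gamma:=Cb/\sqrt L\qquad\text{for all }\ell,\ell' .
\]
For $\ell\ne\ell'$ we have $A=M_\ell+M_{\ell'}-M_{\{\ell,\ell'\}}$ and $M_{\{\ell,\ell'\}}\succeq0$. Therefore
\[
|A(w_\ell,w_{\ell'})|\le2\gamma+\tfrac12M_{\{\ell,\ell'\}}(w_\ell)+\tfrac12M_{\{\ell,\ell'\}}(w_{\ell'}).
\]
By \eqref{eq:additive}, for fixed $\ell$ we have $\sum_{\ell'\ne\ell}M_{\{\ell,\ell'\}}=(n_0-2)M_\ell+M_{[n_0]}$. Summing over ordered pairs and using \eqref{eq:sandwich} and \eqref{eq:G1}, we obtain
\[
\sum_{\ell\ne\ell'}|A(w_\ell,w_{\ell'})|\le3n_0^2\gamma+2\sum_\ell\bar A(w_\ell)\le3n_0^2\gamma+2C_0b\tr\bar A .
\]
On the other hand, \eqref{eq:G2} and \eqref{eq:G1} give
\[
\sum_{\ell\ne\ell'}|A(w_\ell,w_{\ell'})|\ge b^{1/4}\sum_\ell A(w_\ell)\ge c_0b^{5/4}\tr A\ge c_0b^{5/4}\tr\bar A .
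\]
Hence
\[
(c_0b^{5/4}-2C_0b)\tr\bar A\le Cb^3/\sqrt L\le Cb^{-2r}.
\]
Since $\tr\bar A\ge b^{-2r}$ by \eqref{eq:trace} and $C=b^{o(1)}$, this is impossible for large $k$.
\end{proof}

\section{Construction of the sampling law}\label{sec:law}

We now embed many copies of $\{-1,1\}\times\Y^r$ in $Q_k$. They overlap so much that one small set secures the vanishing on balanced arrays for all of them. In this section the implied constants are absolute and $u=u(k,q)$. By Lemma~\ref{lem:u},
\begin{equation}\label{eq:ubounds}
(k/r)^r\le|\Sigma|\binom kr\le u\le k^q .
\end{equation}

\subsection{Blocks and embeddings}

Let
\[
m=\lfloor k^{2/(3j)}\rfloor,\qquad\Omega=[b]\times[m]^j,\qquad g=|\Omega|=bm^j,\qquad t=\lfloor k/g\rfloor .
\]
By \eqref{eq:par}, $j=O((\log k)^{7/10})$. Hence $\log m$ is at least a constant multiple of $(\log k)^{3/10}$, while $g=k^{2/3+o(1)}$ and $t=k^{1/3+o(1)}$. We split $[k]$ into $t$ \emph{blocks}, each identified with $\Omega$, and a remainder of fewer than $g$ coordinates.

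Let $I$ be a set of $r$ blocks, listed in increasing order. For $s=\pm1$ and $y_1,\dots,y_r\in\{-1,1\}^\Omega$, let $x_I(s;y_1,\dots,y_r)\in Q_k$ be equal to $y_p$ on the $p$-th block of $I$ and to $s$ elsewhere. We call this point \emph{transversal} if each $y_p$ differs from $s$ in exactly one coordinate.

For $\alpha\in[m]^j$ we define $\iota_\alpha:\Y\to\{-1,1\}^\Omega$ by
\[
(\iota_\alpha\eta)(i,\omega)=(-1)^{a_1+\dots+a_j}\,\eta(i,a),\qquad\text{where }
a_h=\begin{cases}1&\text{if }\omega_h=\alpha_h,\\0&\text{otherwise.}\end{cases}
\]
Let $Y_h$ be the set of those $y\in\{-1,1\}^\Omega$ for which $y(i,\omega)$ does not depend on $\omega_h$. It is a cube of dimension $g/m$. We shall use two properties of these maps.
\begin{itemize}
\item[(E1)] $\iota_\alpha(Z_h)\subset Y_h$ for every $\alpha$, since a change of $a_h$ changes the sign of both factors.
\item[(E2)] The range of $\iota_\alpha$ contains every $y$ which is constant except at one point $(i,\alpha)$, since $a=(1,\dots,1)$ only for $\omega=\alpha$.
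\end{itemize}

\subsection{The auxiliary set}

For a cube $Y$ of dimension $d\ge3$, let $S(Y)$ consist of its points with at most one negative or at most one positive coordinate among the $d$ free ones. Then $S(Y)=-S(Y)$ and $|S(Y)|\le4d$. By Lemma~\ref{lem:u}, $S(Y)$ is of uniqueness for the non-negative quadratic polynomials on $Y$.

We let $R\subset Q_k$ consist of the following points.
\begin{itemize}
\item[(R1)] All the points with at most $r$ negative or at most $r$ positive coordinates which are not transversal.
\item[(R2)] For each set $J$ of $r-1$ blocks, consider the cube of the points which are constant on each block outside $J$ and on the remainder. Its dimension lies between $t$ and $rg$. We include its set of uniqueness \eqref{eq:U0} for degree $q$.
\item[(R3)] All the points $x_I(s;y_1,\dots,y_r)$, $s=\pm1$, in which one $y_p$ belongs to $S(Y_1)\cup\dots\cup S(Y_j)$ and the others belong to $S(\{-1,1\}^\Omega)$.
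\end{itemize}
An $r$-subset of $[k]$ which does not give a transversal point meets the remainder or has two elements in one block. So the three parts have at most $q^{O(q)}k^{r-1}g$, $q^{O(q)}t^{r-1}g^r$ and $q^{O(q)}jt^rg^r/m$ points, respectively. Since $q\log q=o((\log k)^{3/10})$, by \eqref{eq:ubounds} we get
\begin{equation}\label{eq:R}
|R|\le q^{O(q)}\Big(\frac1t+\frac jm\Big)u\le\frac{u}{\log^4k}.
\end{equation}

\begin{lemma}\label{lem:base}
Let $f\in(\B^k_q)_+$ vanish on $R$. Then $f(x_I(s;y_1,\dots,y_r))=0$ whenever $y_p=\iota_\alpha\eta$ for some $p$, some $\alpha$ and some balanced $\eta\in\Y$.
\end{lemma}

\begin{proof}
Fix $I$ and $s$, and let
\[
\tilde f(y_1,\dots,y_r)=\sum_{\sigma\in\{-1,1\}^r}f\big(x_I(s;\sigma_1y_1,\dots,\sigma_ry_r)\big).
\]
All the terms are non-negative, so it suffices to prove the claim for $\tilde f$. This function is even in each $y_p$. Its Walsh expansion thus involves only products $\prod_pw_{S_p}(y_p)$ with all $|S_p|$ even and $\sum_p|S_p|\le2r+1$.

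By (R2), $\tilde f=0$ whenever some $y_p$ is constant. Subtracting the value at $y_p=\one$ for $p=1,\dots,r$ in turn, we may therefore replace each product by $\prod_p(w_{S_p}(y_p)-1)$. Only the terms with all $S_p$ nonempty remain, and in these every $|S_p|$ equals $2$. So $\tilde f$ has degree at most $2$ in each $y_p$.

By (R3) and the symmetry of the sets $S(\cdot)$, we have $\tilde f=0$ if $y_p\in S(Y_h)$ and the other arguments lie in $S(\{-1,1\}^\Omega)$. Using uniqueness for one argument at a time, we see that $\tilde f=0$ whenever $y_p\in Y_h$. Now fix the other arguments and put $y_p=\iota_\alpha\eta$. By (E1), the resulting function of $\eta$ satisfies the assumptions of Lemma~\ref{lem:match}, which gives the claim.
\end{proof}

\subsection{The law and its threshold}

A \emph{cell} is a choice of a set $I$ of $r$ blocks, of $\alpha_1,\dots,\alpha_r\in[m]^j$, of $i_2,\dots,i_r\in[b]$ and of $s\in\Sigma$. By \eqref{eq:ubounds}, the number of cells is
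\begin{equation}\label{eq:cells}
\frac{|\Sigma|}b\binom trg^r\le\frac{|\Sigma|}b\binom kr\le\frac ub .
\end{equation}
We draw a point from $\pi_{k,q}$ as follows. With probability $1/\log k$ it is uniform on $R$. With probability $1/\log k$ it is uniform on $Q_k$; this only serves to make the law positive. Otherwise we choose a cell, a slot $\lambda\in[L]$ and a vector $w\in\{-1,1\}^b$, independently and uniformly, and we take the point
\[
s\cdot x_I\big(1;\ \iota_{\alpha_1}\eta^{\lambda,w},\ \iota_{\alpha_2}\eta^{i_2},\dots,\iota_{\alpha_r}\eta^{i_r}\big).
\]
The law does not depend on $\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Make $n=\lfloor(1+\eps)u\rfloor$ draws. By \eqref{eq:ubounds} and \eqref{eq:R}, some point of $R$ is missed with probability at most $k^q\exp(-\log^3k)$, which tends to $0$.

Fix a cell. By \eqref{eq:cells}, the number of draws which use it is binomial with mean at least $(1+\eps-o(1))b$. By Chernoff's bound it is at least $n_1=\lceil(1+2\eps/3)b\rceil$, except with probability $e^{-cb}$. Here and below $c>0$ depends only on $\eps$. Among $n_1$ such draws, at least $\eps b/4$ repeat an earlier slot with probability at most $2^{2b}(2b/L)^{\eps b/4}\le e^{-b}$. Outside these events we can select the first $n_0$ draws with distinct slots. The selection does not involve the vectors $w$, so these remain independent and uniform. By Lemma~\ref{lem:signs}, the cell receives a good sequence with probability at least $1-3e^{-c\sqrt b}$. There are at most $k^q$ cells, and $k^qe^{-c\sqrt b}\to0$.

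Hence, with probability tending to $1$ uniformly in $q$, the sample contains $R$ and every cell receives a good sequence. We show that such a sample is of uniqueness. Let $f\in(\B^k_q)_+$ vanish on it. For any $I$ and $\alpha_1,\dots,\alpha_r$ put
\[
F(s,\eta_1,\dots,\eta_r)=f\big(x_I(s;\iota_{\alpha_1}\eta_1,\dots,\iota_{\alpha_r}\eta_r)\big).
\]
Each coordinate of the argument of $f$ is, up to sign, one of the variables of $F$. So $F$ is a non-negative polynomial of degree at most $q$. By Lemma~\ref{lem:base} it vanishes when some $\eta_p$ is balanced. The good sequences give \eqref{eq:zeros}, because the maps $\iota_\alpha$ are odd. By Proposition~\ref{prop:local}, $F\equiv0$.

By (E2), $f$ therefore vanishes at all the transversal points. Together with (R1) they cover the set \eqref{eq:U0}, so $f\equiv0$. This proves that $\PP_\pi(\nuu\le n)\to1$.

Finally, splitting the observations into independent batches of size $n$, we get
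\[
u\le\EE_\pi\nuu\le n/\PP_\pi(\nuu\le n).
\]
As $\eps$ is arbitrary, the claim on the expectation follows.
\end{proof}

\appendix
\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:u}}\label{app:u}

Let $q=2r$ and $|U|<\dim\B^k_r$. Then some nonzero $\phi\in\B^k_r$ vanishes on $U$, and so does $\phi^2\in(\B^k_q)_+$. Let $q=2r+1$ and $|U|<2\dim\B^{k-1}_r$. Then one of the half-cubes $\{x_k=s\}$ contains fewer than $\dim\B^{k-1}_r$ points of $U$, and we use $(1+sx_k)\phi(x_1,\dots,x_{k-1})^2$ in the same way. This gives the lower bounds.

The set \eqref{eq:U0} has the stated size; for odd $q$ this follows from Pascal's rule. Let $f\in(\B^k_q)_+$ vanish on it. By the symmetrization of Minsky and Papert \cite{MP}, the mean of $f$ over $W_i$ equals $\psi(i)$ for a polynomial $\psi$ of degree at most $q$. Take any integer $v$ with $r<v<k-r'$; there is at least one, since $q<k$. The divided difference of $\psi$ at the $q+2$ nodes
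\[
0,\ 1,\ \dots,\ r,\ v,\ k-r',\ \dots,\ k
\]
is zero. Its coefficients are nonzero and alternate in sign. Those of sign opposite to the coefficient at $v$ belong exactly to the levels in \eqref{eq:U0}, where $\psi=0$. As $\psi\ge0$ at all the nodes, it vanishes at all of them. Since $v$ was arbitrary, $\psi=0$ on $\{0,\dots,k\}$, and so $f\equiv0$.

\subsection{Proof of Lemma~\ref{lem:match}}\label{app:match}

Write $G(\eta)=G_0+\sum_{\{v,v'\}}G_{vv'}\eta(v)\eta(v')$, where $v\ne v'$ range over $V=[b]\times\{0,1\}^j$. We view $V$ as a union of $b$ disjoint hypercube graphs, one for each row. For a partition $\mathcal M$ of $V$ into pairs, let $Z_{\mathcal M}\subset\Y$ consist of the arrays with opposite values on each pair. This is a cube with one free sign for each pair, and the mean of $G$ over it is
\begin{equation}\label{eq:mean}
G_0-\sum_{\{v,v'\}\in\mathcal M}G_{vv'} .
\end{equation}
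We have $Z_h=Z_{\mathcal M_h}$, where $\mathcal M_h$ consists of the edges of direction $h$.

We claim that any two disjoint edges $vv'$ and $ww'$ belong to a partition $\mathcal M$ with $G=0$ on $Z_{\mathcal M}$. If both have direction $h$, we take $\mathcal M_h$. If their directions $h,h'$ differ, then they lie in different $4$-cycles of $\mathcal M_h\cup\mathcal M_{h'}$. This union then splits into two perfect matchings $\mathcal M$ and $\mathcal M'$, with both edges in $\mathcal M$. By \eqref{eq:mean}, the means of $G$ over $Z_{\mathcal M}$ and $Z_{\mathcal M'}$ have the same sum as those over $Z_h$ and $Z_{h'}$, namely zero. As $G\ge0$, the claim follows.

In the restriction of $G$ to $Z_{\mathcal M}$, the product of the free signs of our two edges must have coefficient zero. That is,
\begin{equation}\label{eq:four}
G_{vw}-G_{vw'}-G_{v'w}+G_{v'w'}=0 .
\end{equation}
Since $j\ge3$, a hypercube graph stays connected when two vertices are deleted. We sum \eqref{eq:four} first along a path from $w$ to $w'$ avoiding $v,v'$, and then along a path from $v$ to $v'$ avoiding $w,w'$. This extends \eqref{eq:four} to all distinct $v,v',w,w'$ such that $v,v'$ share a row and $w,w'$ share a row. Consequently $G$ is constant on $Z_{\mathcal M}$ for every partition $\mathcal M$ whose pairs lie within rows.

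Any two balanced arrays $\eta,\eta'\in\Y$ belong to one such cube. Indeed, in each row $(\eta,\eta')$ takes the values $(1,1)$ and $(-1,-1)$ equally often, and likewise $(1,-1)$ and $(-1,1)$, so the positions can be paired accordingly. Thus $G$ is constant on the balanced arrays in $\Y$, and the constant is $0$ because they include $Z_1$.

\subsection{Proof of Lemma~\ref{lem:signs}}\label{app:signs}

We use the following estimates of Rudelson and Vershynin \cite[Theorem~1.1 and Proposition~2.3]{RV}. There are absolute constants $c_1,C_1>0$ such that the extreme singular values of an $n\times b$ matrix of independent uniform signs, $n\ge b$, satisfy
\[
\PP\big(s_{\min}\le\delta(\sqrt n-\sqrt{b-1})\big)\le(C_1\delta)^{n-b+1}+e^{-c_1n},\qquad
\PP\big(s_{\max}>C_1\sqrt n\big)\le e^{-c_1n}
\]
for all $\delta>0$. Let $V_\ell$ be the matrix with columns $w_{\ell'}$, $\ell'\ne\ell$. We apply the first estimate with $\delta=1/(2C_1)$ and $n=n_0-1\ge(1+\eps/4)b$, and the second with $n=n_0$. For suitable $c_0$ and $C_0$, except with probability exponentially small in $b$, we obtain $V_\ell V_\ell^T\succeq c_0b\,\mathrm{Id}$ for all $\ell$, as well as \eqref{eq:G1}.

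Condition on a matrix $V_\ell$ with this property. Then $w_\ell=V_\ell a$ for $a=V_\ell^T(V_\ell V_\ell^T)^{-1}w_\ell$. Each coordinate of $a$ is the scalar product of $w_\ell$ with a fixed vector of length at most $(c_0b)^{-1/2}$. By Hoeffding's inequality it exceeds $b^{-1/4}$ in absolute value with probability at most $2\exp(-c_0\sqrt b/2)$. A union bound over fewer than $4b^2$ coefficients gives \eqref{eq:G2}.

\end{document}
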